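\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,proof}

\newcommand{\PROOF}{\noindent\mbox{\bf Proof.}\ \ }
\newcommand{\QED}{\hfill\rule{1.3ex}{0.6em}\medskip}
\newcommand{\G}{\mathrm{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\newcommand{\NLT}{\mathrm{NLT}_{\omega}}
\newcommand{\NLU}{\mathrm{NLT}^{\mathrm{U}}_{\omega}}
\newcommand{\Ap}{\,\mathsf{ap}}
\newcommand{\Prj}{\,\mathsf{pr}}
\newcommand{\Case}{\,\mathsf{case}}
\newcommand{\Exp}{\,\mathsf{exp}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\Em}{\mathsf{em}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lm}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}

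\title{Infinitary Strong Normalization in a\\ Gentzen-style Framework for LTL with Until}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalization theorem of Kamide and Negri for an infinitary natural deduction system for until-free propositional linear-time temporal logic is strengthened and extended to the until operator. Their reduction relation is shown to be neither strongly normalizing nor confluent, even on finite derivations. Once two of its clauses are removed and the missing permutations are added, every transfinite reduction sequence converges to a well-founded derivation, and the Church--Rosser theorem holds for transfinite reduction. Each derivation then has a unique normal form, which can be reached in at most $\omega$ steps. The same theorems are proved for a larger reduction relation whose normal forms contain only subformulas, in the infinitary sense, and their negations. The proofs do not use cut elimination.
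\end{abstract}

\section{Introduction}

Linear-time temporal logic (LTL) \cite{Pnueli} has been given many Gentzen-style proof systems. Some use an induction rule \cite{BM2003,BBGS,MVV}, and others, such as Kawai's sequent calculus \cite{Kawai}, use rules with infinitely many premises. This study concerns natural deduction of the second kind. Its target is classical propositional LTL with the until operator.

Several natural deduction systems with finite derivations are known for LTL and its variants. Baratella and Masini \cite{BM2003} introduced classical and intuitionistic until-free systems and proved strong normalization for the intuitionistic one. Kamide \cite{Kamide2012} proved strong normalization for an intuitionistic LTL whose time domain is bounded. Labelled systems that cover until were given by Bolotov et al.\ \cite{BBGS} and by Masini, Vigan\`o, and Volpe \cite{MVV}. The latter authors discuss the difficulties that until causes for normalization and the subformula property.

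The closest work is that of Kamide and Negri \cite{KN}, who introduced the infinitary natural deduction system $\NLT$ for until-free LTL. The journal version \cite{KN2025} also treats an intuitionistic variant. Theorem~4.3 of \cite{KN} gives, for a derivation in $\NLT$, some normal derivation with the same end-formula and open assumptions. That derivation comes from cut elimination in a sequent calculus, and it is not shown to be a reduct of the given one. A direct proof of normalization, strong normalization, and the Church--Rosser theorem are left as problems in \cite[Section~5]{KN}.

Related results are known outside temporal logic. Tait \cite{Tait} and Martin-L\"of \cite{ML} normalized well-founded infinite terms by reducing them in a suitable order. For finite classical derivations with disjunction, strong normalization was studied by de Groote \cite{deGroote}, David and Nour \cite{DN}, and Nakazawa and Tatsuta \cite{NT}. In infinitary rewriting, strong normalization means that every transfinite reduction sequence converges \cite{KKSV,KdV}. Berardi et al.\ \cite{BdLKO} recently presented a theorem of this kind for finitely branching non-well-founded terms, typed as in G\"odel's T, that satisfy a global trace condition. Our derivations are infinitely branching, they are subject to permutative and classical reductions, and their limits must be shown to be well-founded.

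In this study, we solve the three problems of \cite{KN}. For the reduction relation as defined there, the answers are negative: a finite derivation reduces to itself in three steps, and another has two normal forms (Proposition~\ref{negative}). We then remove two clauses, add the missing permutations for the rule of excluded middle, and include until. For the resulting relation, reductions can be performed in any order. Every transfinite reduction sequence has a well-founded limit, and a normal derivation is reached at a countable stage. A suitable order needs at most $\omega$ steps (Theorem~\ref{SN}). The normal derivation does not depend on the order (Theorem~\ref{CR}). Restoring either removed clause destroys both theorems, and ``at most $\omega$'' cannot be replaced by ``finitely many.''

To include until, we use the rules that transcribe its truth condition:
{\footnotesize
$$
\infer[({\rm UI})]{\X^i(\alpha\U\beta)}{\X^i\alpha & \cdots & \X^{i+k-1}\alpha & \X^{i+k}\beta}
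\qquad
\infer[({\rm UE}).]{\gamma}{\X^i(\alpha\U\beta) &
 \infer*{\{~\gamma~\}_{j\in\omega}}{[\X^i\alpha]\ \cdots\ [\X^{i+j-1}\alpha]\ [\X^{i+j}\beta]}}
$$}%
Normality in the sense of \cite{KN} does not imply the subformula property, since excluded middle can simulate a cut. We therefore also consider a larger reduction relation, which adapts the classical reductions of Prawitz \cite{Prawitz}, St\aa lmarck \cite{Stalmarck}, and Parigot \cite{Parigot}. Both theorems hold for it. Its normal forms contain only subformulas of the end-formula and open assumptions, and negations of these (Theorem~\ref{SUB}). As usual with infinitary rules, each $\X^{i+j}\alpha$ counts here as a subformula of $\X^i\G\alpha$, and similarly for $\F$ and until.

To prove these results, we interpret derivations as monotone functions with ordinal values. Termination proofs by monotone functionals go back to Gandy \cite{Gandy}, and van de Pol and Schwichtenberg \cite{PS} applied them to permutative conversions. Our functions act on stacks, as in continuation semantics \cite{SR}. Each stack carries a weight, which plays the role of the ``garbage'' of Ikeda and Nakazawa \cite{IN}. A strict decrease in one premise of an infinitary rule is lost when a supremum is taken. We therefore require a strict decrease only along the chain of major premises that starts at the root, and we show that this is enough.

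\section{Natural deduction and completeness}

{\em Formulas} are built from countably many propositional variables by $\to$, $\neg$, $\land$, $\lor$, $\G$, $\F$, $\X$, and $\U$. We write $\X^i\alpha$ for $\alpha$ preceded by $i$ occurrences of $\X$. The {\em degree} of a formula is the number of its connectives other than $\X$. The following classification lets us treat several connectives at once.

\begin{df}\label{kinds}
Every formula is of exactly one of the following kinds.
\begin{center}\rm
\begin{tabular}{lll}
kind & formula & constituents\\ \hline
atomic & $\X^ip$ & none\\
implicative & $\X^i(\alpha\to\beta)$ & antecedent $\X^i\alpha$, consequent $\X^i\beta$\\
negative & $\X^i\neg\alpha$ & body $\X^i\alpha$\\
conjunctive & $\X^i(\alpha\land\beta)$ & components $\X^i\alpha$, $\X^i\beta$\\
 & $\X^i\G\alpha$ & components $\X^{i+j}\alpha$ $(j\in\omega)$\\
disjunctive & $\X^i(\alpha\lor\beta)$ & alternatives $(\X^i\alpha)$, $(\X^i\beta)$\\
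 & $\X^i\F\alpha$ & alternatives $(\X^{i+j}\alpha)$ $(j\in\omega)$\\
 & $\X^i(\alpha\U\beta)$ & alternatives $(\X^i\alpha,\dots,\X^{i+j-1}\alpha,\X^{i+j}\beta)$ $(j\in\omega)$
\end{tabular}
\end{center}
An alternative is a finite list, and its members count as constituents. The set of {\em subformulas} of a set of formulas is its closure under constituents.
\end{df}

A constituent of $\delta$ has smaller degree than $\delta$.

We write derivations as terms, and $t:\gamma$ means that $t$ has end-formula $\gamma$. Assumptions are variables. Each formula has uncountably many variables, so fresh ones always exist. In $x.t$, the variable $x$ is bound, that is, discharged. Any discharge may be vacuous. We identify terms that differ only in the names of bound variables, and we choose these names so that no capture occurs. A bar denotes a finite list.

\begin{df}[$\NLU$]\label{system}
The {\em derivations} of $\NLU$ are generated inductively from the variables by the following rules, in which $\gamma$ is arbitrary.
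\begin{enumerate}
\item Let $\delta$ have antecedent $\alpha$ and consequent $\beta$. If $x:\alpha$ and $t:\beta$, then $\lambda x.t:\delta$. If $t:\delta$ and $u:\alpha$, then $t\Ap(u):\beta$.
\item Let $\delta$ have components $\alpha_j$. If $t_j:\alpha_j$ for all $j$, then $\langle t_j\rangle_j:\delta$. If $t:\delta$, then $t\Prj_k:\alpha_k$.
\item Let $\delta$ have alternatives $\bar\alpha_j$. If $\bar u:\bar\alpha_k$, then $\In_k(\bar u):\delta$. If $t:\delta$, and $\bar x_j:\bar\alpha_j$ and $s_j:\gamma$ for all $j$, then $t\Case(\bar x_j.s_j)_j:\gamma$.
\item Let $\delta$ be negative with body $\alpha$, and let $x:\alpha$ and $y:\delta$.
\begin{itemize}
\item {\rm (EXP)} If $t:\delta$ and $u:\alpha$, then $t\Exp_\gamma(u):\gamma$.
\item {\rm (EXM)} If $t:\gamma$ and $s:\gamma$, then $\Em(y.t,x.s):\gamma$.
\item {\rm ($\neg$I)} If $t$ derives a negative formula and $s$ derives its body, then $\Neg(x.t,x.s):\delta$.
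\end{itemize}
\end{enumerate}
\end{df}

Thus derivations are well-founded, countably branching trees. They may have infinitely many open assumptions and formulas of unbounded degree. Items 1--3 are the introduction and elimination rules for $\to$, for $\land$ and $\G$, and for $\lor$, $\F$, and $\U$. The until-free part of $\NLU$ is the system $\NLT$ of \cite[Definition~3.1]{KN}. We omit the subscript of $\mathsf{exp}$ when the context determines it.

The expressions $\mathsf{ap}(u)$, $\mathsf{pr}_k$, $\mathsf{case}(\bar x_j.s_j)_j$, and $\mathsf{exp}(u)$ are called {\em frames} and are denoted by $E$. Frames of the last two forms are {\em permutable}. A derivation $tE$ ends with an {\em elimination} whose major premise is derived by $t$. All other rules, including (EXM), are {\em introductions}.

\begin{df}
A {\em maximum formula} is a major premise of an elimination that is also the conclusion of an introduction or of an elimination with a permutable frame. A derivation without maximum formulas is {\em normal}.
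\end{df}

This is the notion of \cite[Definition~3.5]{KN}, except that we also count conclusions of (FE) and (UE). Hence an until-free derivation that is normal in our sense is normal in theirs.

\begin{rmk}
If $u:\alpha$ and $s:\gamma$ are normal, then so is $\Em(y.y\Exp(u),x.s)$, where $y:\neg\alpha$ and $x:\alpha$. This derivation acts as a cut on the arbitrary formula $\alpha$. To remove such cuts, we single out two special forms of {\rm ($\neg$I)} and {\rm (EXM)}.
\end{rmk}

\begin{df}
{\em Marked derivations} are generated by the rules of Definition~\ref{system} and two further introductions.
\begin{enumerate}
\item If $\delta$ is negative with body $\alpha$, $x:\alpha$, and $t:\delta$, then $\nu x.t:\delta$.
\item If $y:\neg\gamma$ and $t:\gamma$, then $\mu y.t:\gamma$.
\end{enumerate}
{\em Erasing the marks} means replacing each $\nu x.t$ by $\Neg(x.t,x.x)$ and each $\mu y.t$ by $\Em(y.t,x.x)$.
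\end{df}

Erasing the marks gives a derivation of $\NLU$ with the same end-formula and open assumptions, and it adds no new formula.

Next, we check that $\NLU$ is a system for LTL. A {\em model} assigns a set of propositional variables to each natural number. A formula is {\em true} in it if it holds at time $0$ in the standard semantics.

\begin{prop}\label{complete}
For finite $\Gamma$, a formula $\gamma$ is derivable in $\NLU$ from assumptions in $\Gamma$ iff $\gamma$ is true in every model in which all members of $\Gamma$ are true.
\end{prop}
\PROOF
A conjunctive formula is true iff all its components are true. A disjunctive formula is true iff all members of some alternative are true. Implicative and negative formulas obey the classical truth tables in their constituents. Soundness follows by induction on derivations.

The converse is a standard Henkin argument. Suppose that $\gamma$ is not derivable from $\Gamma$. We run through all formulas $\delta$ and enlarge $\Gamma$ by finitely many formulas at each stage, keeping $\gamma$ underivable. By (EXM), we can add $\delta$ or $\neg\delta$. If we add a disjunctive $\delta$, its elimination rule allows us to add all members of some alternative. If we add $\neg\delta$ with $\delta$ conjunctive, we can add $\neg\alpha_j$ for some component $\alpha_j$. Indeed, otherwise there are derivations $s_j:\gamma$ from the current set and $y_j:\neg\alpha_j$, for all $j$. With $z:\neg\delta$ and $c:\neg\gamma$, the term $\mu c.z\Exp(\langle\mu y_j.c\Exp(s_j)\rangle_j)$ would then derive $\gamma$ from the current set.

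The union $M$ of these sets contains exactly one of $\delta$ and $\neg\delta$ for each $\delta$. It is closed under derivability from finite subsets and omits $\gamma$. Let $p$ hold at time $i$ iff $\X^ip\in M$. By induction on degree, $\delta$ is true iff $\delta\in M$. For conjunctive and disjunctive $\delta$, this follows from closure and the added witnesses. For implicative and negative $\delta$, it follows from closure. Here, when the antecedent or body $\alpha$ is outside $M$, we use $\lambda x.y\Exp(x)$ or $\nu x.y\Exp(x)$ with $y:\neg\alpha$. Thus $\Gamma$ is true and $\gamma$ is false.
\QED

\section{Reduction}

For a permutable frame $E$ and a frame $E'$ that can follow it, define the permutable frame $E;E'$ by
$$
\mathsf{case}(\bar x_j.s_j)_j\,;E' \equiv \mathsf{case}(\bar x_j.s_jE')_j,
\qquad
\mathsf{exp}_\gamma(u)\,;E'\equiv\mathsf{exp}_{\gamma'}(u),
$$
where $\gamma'$ is the conclusion of $E'$. For $c:\neg\gamma$, $x:\alpha$, and $s:\gamma$, put
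$$
c\circ(x.s)\equiv\nu x.\,c\Exp(s).
$$
Its end-formula can be any negative formula with body $\alpha$, and the context will determine which.

\begin{df}[Reduction relations]\label{reductions}
The {\em basic} relation $\gg_b$, on derivations without marks, replaces one subderivation according to one of the following clauses:
$$
\begin{array}{lrcl}
{\rm (d1)} & (\lambda x.t)\Ap(u) &\gg& t[u/x]\\
{\rm (d2)} & \langle t_j\rangle_j\Prj_k &\gg& t_k\\
{\rm (d3)} & \In_k(\bar u)\Case(\bar x_j.s_j)_j &\gg& s_k[\bar u/\bar x_k]\\
{\rm (d4)} & \Neg(x.t,x.s)\Exp(u) &\gg& (t\Exp(s))[u/x]\\
{\rm (p1)} & tEE' &\gg& t(E;E')\quad\mbox{if $E$ is permutable}\\
{\rm (p2)} & \Em(y.t,x.s)E &\gg& \Em(y.tE,x.sE).
\end{array}
$$
The {\em analytic} relation $\gg_a$, on marked derivations, uses these clauses and the following ones, where $\gamma$ is the end-formula of the left side and $c:\neg\gamma$ is fresh:
$$
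\begin{array}{lrcl}
{\rm (a1)} & \Neg(x.t,x.s) &\gg& \nu x.\,t\Exp(s)\\
{\rm (a2)} & \Em(y.t,x.s) &\gg& \mu c.\,t[c\circ(x.s)/y]\\
{\rm (a3)} & (\nu x.t)\Exp(u) &\gg& t[u/x]\Exp(u)\\
{\rm (a4)} & (\mu y.t)E &\gg& \mu c.\,\bigl(t[c\circ(x.xE)/y]\,E\bigr).
\end{array}
$$
A left side is a {\em redex}, and the right side is its {\em contractum}.
\end{df}

From now on, $\gg$ denotes either relation, and ``derivation'' includes marked derivations in the case of $\gg_a$. A derivation is {\em $\gg$-normal} if it contains no redex. By inspection, the $\gg_b$-normal derivations are exactly the normal ones, and a $\gg_a$-normal derivation is normal after its marks are erased.

We compare $\gg_b$ with \cite[Definition~3.6]{KN}. On until-free derivations, (d1)--(d4) are clauses 1, 3, 7, 8, 10, and 11 there, and (p1) consists of clauses 2, 9, and 12. Clause 5 is (p2) for eliminations of $\to$, $\land$, and $\lor$ only. The remaining contraction clauses, 4 and 6, are the following, where $u:\alpha$:
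$$
{\rm (e1)}\quad \Neg(x.t,x.s)\Exp_\alpha(u)\gg u,
\qquad\qquad
{\rm (e2)}\quad \Em(y.t,x.s)\Exp_\alpha(u)\gg u.
$$

\begin{prop}\label{negative}
Consider the relation of {\rm\cite{KN}}, or $\gg_b$ extended by {\rm (e1)}, or $\gg_b$ extended by {\rm (e2)}. In each case the following statements hold.
\begin{enumerate}
\item Some finite derivation reduces to itself in three steps.
\item Some finite derivation reduces to two distinct normal derivations.
\item Some derivation reaches no normal derivation in finitely many steps. This also holds for $\gg_b$ and $\gg_a$.
\end{enumerate}
\end{prop}
\PROOF
Let $z:p$ and $e:\neg p$ be variables.

1. Put $\varphi\equiv\neg p\to\neg p$, and let $c:\neg\varphi$ and $d:\neg p$ be variables. For (e1), let $m:\neg\varphi$ be $\Neg(x.c\Exp_{\neg p}(x),x.c\Exp_p(x))$ with $x:\varphi$. For (e2), let $m:\neg\varphi$ be $\Em(y.y\Exp(z),x.e\Exp(x))$ with $y:\neg p$ and $x:p$. Put
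$$
u\equiv\lambda d.\,d\Exp_\varphi(z)\Ap(d)\ :\ \varphi,
\qquad
r\equiv m\Exp_{\neg p}(u)\ :\ \neg p.
$$
By (d1), then (p1), and then (e1) or (e2),
$$
u\Ap(r)\ \gg\ m\Exp_{\neg p}(u)\Exp_\varphi(z)\Ap(r)\ \gg\ m\Exp_\varphi(u)\Ap(r)\ \gg\ u\Ap(r).
$$

2. Let $x:p$ and $y:\neg p$. The derivation $\Neg(x.e\Exp_{\neg p}(x),x.e\Exp_p(x))\Exp_p(z)$ reduces to $z$ by (e1), and to $e\Exp_p(z)$ by (d4) and (p1). This settles the first two relations. For the third, $\Em(y.y\Exp_{\neg p}(z),x.e\Exp_{\neg p}(x))\Exp_p(z)$ reduces to $z$ by (e2), and to $\Em(y.y\Exp_p(z),x.e\Exp_p(x))$ by (p2) and (p1).

3. Take $\langle(\lambda x_j.x_j)\Ap(g\Prj_j)\rangle_{j\in\omega}:\G p$, where $g:\G p$ and $x_j:\X^jp$. Each premise contains a maximum formula, and each step changes only one premise.
\QED

\begin{rmk}
The loop uses {\rm (EXP)} to pack a derivation of $\neg p\to\neg p$ into one of $\neg p$ and to unpack it again. The same mechanism underlies Lillibridge's encoding of the untyped $\lambda$-calculus by exceptions {\rm\cite{Lillibridge}}. By item 3, the word ``normalizable'' in {\rm\cite[Theorem~4.3]{KN}} has to be read as the existence statement given in that theorem, and not in the sense of the finite sequences of {\rm\cite[Definition~3.7]{KN}}.
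\end{rmk}

Item 3 forces us to consider infinite reduction sequences. A {\em position} is a finite sequence of natural numbers, which addresses a node of a derivation. Major premises receive the number $0$. The {\em label} of an inner node is its rule instance. The label of a leaf is its variable if this is free, and otherwise a pointer to its binder. A step at position $q$ changes labels only at $q$ and at extensions of $q$. Whether there is a redex at $q$, and which clause applies to it, depends only on the labels at $q$ and $q0$.

\begin{df}
A {\em reduction sequence of length $\theta$}, for an ordinal $\theta$, is a family $(t_\xi)_{\xi\le\theta}$ of derivations, with a step $t_\xi\gg t_{\xi+1}$ at a position $q_\xi$ for each $\xi<\theta$, such that for every limit ordinal $\eta\le\theta$:
\begin{enumerate}
\item the sequence {\em converges at $\eta$}, that is, for each position $q$ the set $\{\xi<\eta\mid q_\xi=q\}$ is bounded below $\eta$;
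\item $t_\eta$ is the {\em limit}, that is, the tree that carries at each position the eventual label of the $t_\xi$, $\xi<\eta$.
\end{enumerate}
We then write $t_0\ggg t_\theta$. If $t_\theta$ is $\gg$-normal, it is a {\em normal form} of $t_0$. An {\em open} reduction sequence of limit length $\theta$ is a family $(t_\xi)_{\xi<\theta}$ with steps as above that satisfies 1 and 2 for all limits $\eta<\theta$.
\end{df}

Under condition 1, each position is eventually absent or has an eventually constant label, because it has finitely many prefixes. So the limit exists as a tree, although it is not evident that it is well-founded. Condition 1 is strong convergence in the sense of \cite{KKSV} when the edge to premise number $j$ is given length $j+1$.

\begin{lm}\label{closure}
The relation $\ggg$ is transitive and has the following properties.
\begin{enumerate}
\item If $t'$ arises from $t$ by replacing subderivations $u_q$, at pairwise incomparable positions $q$, by $u'_q$ with $u_q\ggg u'_q$, then $t\ggg t'$.
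\item If $t\ggg t'$ and $\bar u\ggg\bar u'$ componentwise, then $t[\bar u/\bar x]\ggg t'[\bar u'/\bar x]$.
\end{enumerate}
\end{lm}
\PROOF
Transitivity follows by concatenation. For 1, perform the countably many given sequences one after another, in order type at most $\omega$. Each position is affected by at most one of them, so the result converges to $t'$. For 2, substitution maps a step to a step at the same position. It commutes with limits, since the label of $t[\bar u/\bar x]$ at $q$ is determined by $\bar u$ and the labels of $t$ at the prefixes of $q$. Hence $t[\bar u/\bar x]\ggg t'[\bar u/\bar x]$. Now apply 1 to the occurrences of $\bar x$ in $t'$.
\QED

\begin{df}
By well-foundedness, every derivation is uniquely of the form $t\equiv hE_1\cdots E_n$, where $n\in\omega$ and the {\em head} $h$ is a variable or ends with an introduction. The positions of $hE_1\cdots E_i$ for $0\le i\le n$ are {\em principal}, and so are the redexes and steps at these positions. The labels at these positions form the {\em skeleton} of $t$. The immediate subderivations of $h$ and the derivations listed in the frames $E_i$ are the {\em side derivations} of $t$.
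\end{df}

A non-principal step takes place in a side derivation. A reduction sequence of such steps preserves the skeleton, and hence also $n$ and the positions and clauses of the principal redexes.

\section{Ordinal interpretation}

Let $O$ be the set of countable ordinals. Sums and products below are the ordinary ordinal operations, which are weakly monotone in both arguments. We shall use $1+a\le a+1$ and $2\cdot(a+1)=2\cdot a+2$. ``Monotone'' always means weakly monotone. Products and function spaces are ordered pointwise.

\begin{df}
By recursion on the degree of $\delta$, we define a partial order $K_\delta$ of {\em stacks} and a partial order $V_\delta$ of {\em values}:
$$
K_\delta\equiv
\begin{cases}
O & \mbox{if $\delta$ is atomic},\\
O\times V_\alpha\times K_\beta & \mbox{if $\delta$ has antecedent $\alpha$ and consequent $\beta$},\\
O\times V_\alpha & \mbox{if $\delta$ has body $\alpha$},\\
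O\times\prod_jK_{\alpha_j} & \mbox{if $\delta$ has components $\alpha_j$},\\
O\times\prod_j\mathrm{Mon}(V_{\bar\alpha_j},O) & \mbox{if $\delta$ has alternatives $\bar\alpha_j$}.
\end{cases}
$$
Here $\mathrm{Mon}$ denotes the set of monotone functions, and $V_{\bar\alpha}$ is the product of the $V_\alpha$ along the list $\bar\alpha$. The first coordinate of a stack $\kappa$ is its {\em weight} $w(\kappa)$. We put
$$
V_\delta\equiv\{v\in\mathrm{Mon}(K_\delta,O)\mid v(\kappa)\ge w(\kappa)\mbox{ for all }\kappa\}.
$$
\end{df}

Each $V_\delta$ has the least element $\mathbf 0:\kappa\mapsto w(\kappa)$. By induction on degree, each $K_\delta$ has a least element $\bot$. An {\em environment} $\rho$ assigns a member of $V_\alpha$ to every variable $x:\alpha$. The least environment is denoted by $\rho_0$.

\begin{df}\label{interpretation}
For $t:\gamma$, we define $\sem{t}_\rho\in V_\gamma$ by recursion on $t$, writing $|t|_\rho$ for $\sem{t}_\rho(\bot)$. A frame $E$ acts as a map $E_\rho$ from stacks for its conclusion to stacks for its major premise:
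\begin{align*}
\mathsf{ap}(u)_\rho\,\kappa&\equiv(\max(w(\kappa),|u|_\rho)+1,\ \sem{u}_\rho,\ \kappa),\\
\mathsf{exp}(u)_\rho\,\kappa&\equiv(\max(w(\kappa),|u|_\rho)+1,\ \sem{u}_\rho),\\
(\mathsf{pr}_k)_\rho\,\kappa&\equiv(w(\kappa)+1,\ (\kappa_j)_j),\\
(\mathsf{case}(\bar x_j.s_j)_j)_\rho\,\kappa&\equiv(\max(w(\kappa),\textstyle\sup_jf_j(\bar{\mathbf 0}))+1,\ (f_j)_j).
\end{align*}
In the third line, $\kappa_k\equiv\kappa$ and $\kappa_j\equiv\bot$ for $j\ne k$. In the fourth, $f_j(\bar v)\equiv\sem{s_j}_{\rho[\bar v/\bar x_j]}(\kappa)$. Derivations are interpreted by
\begin{align*}
\sem{x}_\rho&\equiv\rho(x),\\
\sem{tE}_\rho(\kappa)&\equiv\sem{t}_\rho(E_\rho\kappa),\\
\sem{\lambda x.t}_\rho(a,v,\kappa)&\equiv\max(a,\sem{t}_{\rho[v/x]}(\kappa))+1,\\
\sem{\langle t_j\rangle_j}_\rho(a,(\kappa_j)_j)&\equiv\max(a,\textstyle\sup_j\sem{t_j}_\rho(\kappa_j))+1,\\
\sem{\In_k(\bar u)}_\rho(a,(f_j)_j)&\equiv\max(a,f_k(\sem{\bar u}_\rho),\textstyle\max_{u\in\bar u}|u|_\rho)+1,\\
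\sem{\nu x.t}_\rho(a,v)&\equiv\sem{t}_{\rho[v/x]}(a,v)+1,\\
\sem{\Neg(x.t,x.s)}_\rho(a,v)&\equiv\sem{t}_{\rho[v/x]}\bigl(\max(a,|s|_{\rho[v/x]})+1,\ \sem{s}_{\rho[v/x]}\bigr)+2,\\
\sem{\mu y.t}_\rho(\kappa)&\equiv\sem{t}_{\rho[\kappa^\sharp/y]}(\kappa)+1,\\
\sem{\Em(y.t,x.s)}_\rho(\kappa)&\equiv\max\bigl(\sem{t}_{\rho[N_\rho(x.s,\kappa)/y]}(\kappa),\ \sem{s}_{\rho[\mathbf 0/x]}(\kappa)\bigr)+2,
\end{align*}
where the values $\kappa^\sharp$ and $N_\rho(x.s,\kappa)$ are given by
\begin{align*}
\kappa^\sharp(a,v)&\equiv\max(a,v(\kappa))+2\cdot w(\kappa),\\
N_\rho(x.s,\kappa)(a,v)&\equiv\max(a,\sem{s}_{\rho[v/x]}(\kappa))+2\cdot(w(\kappa)+1).
\end{align*}
We put $|t|\equiv|t|_{\rho_0}$. The {\em rank} of $t\equiv hE_1\cdots E_n$ is $\rk(t)\equiv\omega\cdot|t|+n$. We write $\sem{t'}\le\sem{t}$ if $\sem{t'}_\rho(\kappa)\le\sem{t}_\rho(\kappa)$ for all $\rho$ and $\kappa$.
\end{df}

\begin{lm}\label{monotone}
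The interpretation is well defined and has the following properties.
\begin{enumerate}
\item $\sem{t}_\rho$ is monotone in $\rho$ and depends only on the values of the free variables of $t$.
\item $E_\rho\kappa$ is monotone in $\rho$ and $\kappa$, and $w(E_\rho\kappa)\ge w(\kappa)+1$.
\item $\sem{t[\bar u/\bar x]}_\rho=\sem{t}_{\rho[\sem{\bar u}_\rho/\bar x]}$.
\item If $t'$ arises from $t$ by replacing each immediate subderivation $u$ by some $u'$ with $\sem{u'}\le\sem{u}$, then $\sem{t'}\le\sem{t}$.
\end{enumerate}
\end{lm}
\PROOF
By induction on derivations. Each right side in Definition~\ref{interpretation} is built by tupling, abstraction, application of monotone functions, ordinal operations, and countable suprema. These operations preserve monotonicity and do not lead out of $O$. This gives the monotonicity claims, including 4. The inequality in 2 is read off the definition.

It remains to check $\sem{t}_\rho(\kappa)\ge w(\kappa)$. For eliminations, this follows from 2 and the induction hypothesis. For $\lambda$, tuples, and $\In_k$, it holds because of the maximum with $a$. For the same reason, $\kappa^\sharp$ and $N_\rho(x.s,\kappa)$ are values. For $\nu$, $\Neg$, $\mu$, and $\Em$, it follows from the induction hypothesis for the first premise. Finally, 3 holds because the definition is compositional.
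\QED

\begin{lm}\label{contraction}
If $r$ is a redex with contractum $r'$, then $\sem{r'}_\rho(\kappa)\le\sem{r}_\rho(\kappa)$ for all $\rho$ and $\kappa$. The inequality is strict unless the clause is {\rm (p1)}, {\rm (p2)}, or {\rm (a4)}.
\end{lm}
\PROOF
We first show that, if $c$ is not free in $s$, then
\begin{equation}\label{throw}
\sem{c\circ(x.s)}_{\rho[\kappa^\sharp/c]}\le N_\rho(x.s,\kappa).
\end{equation}
Given $(a,v)$, put $v'\equiv\sem{s}_{\rho[v/x]}$ and $b\equiv\max(a,v'(\kappa))$. Since $v'(\bot)\le v'(\kappa)$, the left side at $(a,v)$ is
$$
\kappa^\sharp(\max(a,v'(\bot))+1,v')+1\ \le\ b+1+2\cdot w(\kappa)+1\ \le\ b+2\cdot(w(\kappa)+1).
$$
This proves (\ref{throw}). We now go through the clauses, in the notation of Definition~\ref{reductions}.
\begin{enumerate}
\item Cases (d1), (d2), and (d3): The ordinal $\sem{r}_\rho(\kappa)$ is at least $\sem{t}_{\rho[\sem{u}_\rho/x]}(\kappa)+1$, $\sem{t_k}_\rho(\kappa)+1$, and $\sem{s_k}_{\rho[\sem{\bar u}_\rho/\bar x_k]}(\kappa)+1$, respectively. By Lemma~\ref{monotone}(3), each of these is $\sem{r'}_\rho(\kappa)+1$.

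\item Case (d4): Put $\rho'\equiv\rho[\sem{u}_\rho/x]$ and $g(a)\equiv\sem{t}_{\rho'}(\max(a,|s|_{\rho'})+1,\sem{s}_{\rho'})$. The contractum gives $g(w(\kappa))$. The redex gives $g(a)+2$ with $a=w(\mathsf{exp}(u)_\rho\kappa)>w(\kappa)$, and $g$ is monotone.

\item Cases (a1) and (a3): Unfolding the definition gives $\sem{r}_\rho(\kappa)=\sem{r'}_\rho(\kappa)+1$.

\item Case (a2): By (\ref{throw}), $\sem{r'}_\rho(\kappa)\le\sem{t}_{\rho[N_\rho(x.s,\kappa)/y]}(\kappa)+1<\sem{r}_\rho(\kappa)$.

\item Case (p1): The stacks $(E;E')_\rho\kappa$ and $E_\rho(E'_\rho\kappa)$ agree except for their weights. The expression for the first weight has $w(\kappa)$ where the second has the larger ordinal $w(E'_\rho\kappa)$. Hence the first stack is below the second, and we apply $\sem{t}_\rho$.

\item Case (p2): We have
$$
\sem{r'}_\rho(\kappa)=\max\bigl(\sem{t}_{\rho[N_\rho(x.sE,\kappa)/y]}(E_\rho\kappa),\ \sem{s}_{\rho[\mathbf 0/x]}(E_\rho\kappa)\bigr)+2.
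$$
The redex gives the same expression with $N_\rho(x.s,E_\rho\kappa)$ in place of $N_\rho(x.sE,\kappa)$. Since $w(\kappa)\le w(E_\rho\kappa)$, we have $N_\rho(x.sE,\kappa)\le N_\rho(x.s,E_\rho\kappa)$.

\item Case (a4): Since $w(\kappa)+1\le w(E_\rho\kappa)$,
$$
N_\rho(x.xE,\kappa)(a,v)=\max(a,v(E_\rho\kappa))+2\cdot(w(\kappa)+1)\le(E_\rho\kappa)^\sharp(a,v).
$$
With (\ref{throw}), this gives $\sem{r'}_\rho(\kappa)\le\sem{t}_{\rho[(E_\rho\kappa)^\sharp/y]}(E_\rho\kappa)+1=\sem{r}_\rho(\kappa)$.
\QED
\end{enumerate}

\begin{lm}\label{rank}
Let $t$ be a derivation.
\begin{enumerate}
\item If $u$ is a side derivation of $t$, then $|u|<|t|$.
\item If $t\gg t'$, then $\sem{t'}\le\sem{t}$.
\item If $t\gg t'$ by a principal step, then $\rk(t')<\rk(t)$.
\end{enumerate}
\end{lm}
\PROOF
Let $t\equiv hE_1\cdots E_n$. Put $\kappa_n\equiv\bot$ and $\kappa_{i-1}\equiv(E_i)_{\rho_0}\kappa_i$. Then $|t|=\sem{hE_1\cdots E_i}_{\rho_0}(\kappa_i)$ for each $i$.

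1. If $u$ belongs to $E_i$, then $|u|<w(\kappa_{i-1})\le w(\kappa_0)\le\sem{h}_{\rho_0}(\kappa_0)=|t|$. For a $\mathsf{case}$ frame, the first inequality uses $|s_j|\le\sem{s_j}_{\rho_0}(\kappa_i)=f_j(\bar{\mathbf 0})$. If $u$ is an immediate subderivation of $h$, then $|u|<|h|\le|t|$. Here $|u|<|h|$ is read off Definition~\ref{interpretation}, using $|u|\le\sem{u}_\rho(\kappa)$ for all $\rho$ and $\kappa$. For the second premise of $\Neg$, we also use that a value is at least the weight of its argument.

2. Apply Lemma~\ref{contraction}, and then Lemma~\ref{monotone}(4) along the path from the redex to the root.

3. The redex is $r\equiv hE_1\cdots E_i$ for some $i$. We have $|t|=\sem{r}_{\rho_0}(\kappa_i)$ and $|t'|=\sem{r'}_{\rho_0}(\kappa_i)$. Thus $|t'|<|t|$ unless the clause is (p1), (p2), or (a4). In these three cases, $|t'|\le|t|$ and $t'$ consists of a head followed by $n-1$ frames.
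\QED

\section{Strong normalization and the Church--Rosser theorem}

We first extend Lemma~\ref{rank}(2) through limit stages.

\begin{lm}\label{limit}
Consider a reduction sequence of length $\theta$ from $t_0$, open or not. If it is open, then it converges at $\theta$ and its limit $t_\theta$ is a derivation. In both cases, $\sem{t_\theta}\le\sem{t_0}$.
\end{lm}
\PROOF
By main induction on $|t_0|$ and subsidiary induction on $\theta$. The case $\theta=0$ is trivial, and the successor case follows from Lemma~\ref{rank}(2). Let $\theta$ be a limit. The induction hypothesis for initial segments gives $|t_\xi|\le|t_0|$ for $\xi<\theta$. It therefore applies also to the segment between any $\xi\le\eta<\theta$, and gives $\sem{t_\eta}\le\sem{t_\xi}$.

We claim that only finitely many steps are principal. Otherwise, let $\xi_0<\xi_1<\cdots$ be the stages of the first $\omega$ of them. The derivations $t_{\xi_i+1}$ and $t_{\xi_{i+1}}$ have the same skeleton. By the preceding paragraph and Lemma~\ref{rank}(3),
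$$
\rk(t_{\xi_{i+1}})\le\rk(t_{\xi_i+1})<\rk(t_{\xi_i})
$$
for all $i$, which is impossible.

Choose $\zeta<\theta$ such that no step from $\zeta$ on is principal. The skeleton is constant from $\zeta$ on. Let $u_q$ be the side derivation of $t_\zeta$ at position $q$. The later steps at $q$ or its extensions form a reduction sequence from $u_q$, since the other steps leave the subderivation at $q$ unchanged. This sequence is open if these steps are cofinal in $\theta$. Otherwise its last member is the eventual subderivation at $q$. By Lemma~\ref{rank}(1), $|u_q|<|t_\zeta|\le|t_0|$. By the main induction hypothesis, the sequence ends in, or converges to, a derivation $u'_q$ with $\sem{u'_q}\le\sem{u_q}$.

Every step from $\zeta$ on belongs to one of these sequences, so the whole sequence converges at $\theta$. Its limit $t_\theta$ is the finite skeleton of $t_\zeta$ with the derivations $u'_q$ attached. Hence $t_\theta$ is a well-founded derivation. Applying Lemma~\ref{monotone}(4) along the skeleton gives $\sem{t_\theta}\le\sem{t_\zeta}\le\sem{t_0}$.
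\QED

\begin{thm}[Infinitary strong normalization for $\NLU$]\label{SN}
Let $\gg$ be $\gg_b$ or $\gg_a$, and let $t$ be a derivation.
\begin{enumerate}
\item Every open reduction sequence from $t$ converges, and its limit is a derivation.
\item Every reduction sequence from $t$ uses each position finitely often and has countable length. Thus contracting redexes in any order, and taking limits, leads to a normal form at a countable stage.
\item Some reduction sequence of length at most $\omega$ leads from $t$ to a normal form.
\item If $t\ggg t'$, then $t'$ has the same end-formula as $t$, its open assumptions are among those of $t$, and its height is less than $\omega\cdot(|t|+1)$.
\item If $t$ is finite, then every reduction sequence from $t$ is finite.
\end{enumerate}
\end{thm}
\PROOF
1. This is part of Lemma~\ref{limit}.

2. If a position were used infinitely often, convergence would fail at the supremum of its first $\omega$ uses. There are countably many positions, so the length is countable, for open sequences as well. By 1, a sequence can be prolonged unless it has a last member that is $\gg$-normal.

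3. Enumerate all positions in order type $\omega$, and always contract the redex whose position comes first. If this process does not stop, it converges to a derivation $t_\omega$. Suppose that $t_\omega$ has a redex at $q$. Then so do all but finitely many $t_i$, because the labels at $q$ and $q0$ are eventually constant. All but finitely many steps then use the finitely many positions up to $q$ in the enumeration. This contradicts 2.

4. Steps and limits preserve the end-formula and create no free variables. The height of a derivation is the supremum of the successors of the heights of its immediate subderivations. We show by induction on $|s|$ that a derivation $s$ has height at most $\rk(s)$. Each side derivation $u$ has height less than $\omega\cdot(|u|+1)\le\omega\cdot|s|$. So the head has height at most $\omega\cdot|s|$, and each frame raises this bound by one. Now use $|t'|\le|t|$.

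5. A step from a finite derivation gives a finite derivation. The limit of $\omega$ steps from $t$ would therefore be finitely branching. Being well-founded, it would be finite. The sequence would then eventually coincide with its limit, so some position would be used infinitely often, contrary to 2.
\QED

Next, we turn to uniqueness of normal forms. The argument follows the pattern of Newman's lemma, applied to principal steps only.

\begin{lm}\label{local}
If $t\gg r$ and $t\gg r'$ by principal steps, then $r\ggg s$ and $r'\ggg s$ for some $s$.
\end{lm}
\PROOF
Write the given derivation as $hE_1\cdots E_n$. A principal step acts on $h$ alone, on $h$ and $E_1$, or on two adjacent frames. Two steps that act on disjoint parts of the list $h,E_1,\dots,E_n$ commute, and at most one clause applies at each position. Three cases remain. In treating them, we omit the later frames and use Lemma~\ref{closure} freely. We also use that, by (a3) and (p1), for $c'$ not free in $s$,
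\begin{equation}\label{compose}
(c'\circ(x.s))[c\circ(z.zE)/c']\ \equiv\ \nu x.(\nu z.c\Exp(zE))\Exp(s)\ \ggg\ c\circ(x.sE).
\end{equation}
\begin{enumerate}
\item The steps are (p1) on $E,E'$ and (p1) on $E',E''$ in $uEE'E''$. One more step on each side gives $u((E;E');E'')$ and $u(E;(E';E''))$. These coincide if $E$ is an $\mathsf{exp}$ frame. If $E$ is a $\mathsf{case}$ frame, the first reduces to the second by the steps $s_jE'E''\gg s_j(E';E'')$ in all branches.

\item One step acts on $h,E_1$, and the other is (p1) on $E_1,E_2$. Put $E\equiv E_1;E_2$. Then $hE$ is a redex. We show that the result of the first step reduces to the contractum of $hE$. Since $E_1$ is permutable, the first step is one of the following.
\begin{enumerate}
\item Case (d3): The result $s_k[\bar u/\bar x_k]E_2$ is already that contractum.
\item Cases (d4) and (a3): The result ends with an $\mathsf{exp}$ frame followed by $E_2$. One step (p1) gives that contractum.
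\item Case (p2): We have
$$
\Em(y.tE_1,x.sE_1)E_2\gg\Em(y.tE_1E_2,x.sE_1E_2)\ggg\Em(y.tE,x.sE).
$$
\item Case (a4): By (a4) and (\ref{compose}), and then by (p1),
\begin{align*}
\bigl(\mu c'.\,t[c'\circ(x.xE_1)/y]E_1\bigr)E_2
&\ggg\mu c.\,t[c\circ(x.xE_1E_2)/y]E_1E_2\\
&\ggg\mu c.\,t[c\circ(x.xE)/y]E.
\end{align*}
\end{enumerate}

\item One step acts on $h$ alone, and the other on $h,E_1$.
\begin{enumerate}
\item Case (a1) and (d4): The result $(\nu x.t\Exp(s))\Exp(u)$ of (a1) reduces by (a3) and (p1) to the result of (d4).
\item Case (a2) and (p2): The result of (a2) reduces by (a4) and (\ref{compose}) to the derivation $\mu c.\,t[c\circ(x.sE_1)/y]E_1$. The result of (p2) reduces to the same derivation by (a2).
\QED
\end{enumerate}
\end{enumerate}

\begin{thm}[Church--Rosser theorem for $\NLU$]\label{CR}
Let $\gg$ be $\gg_b$ or $\gg_a$. Every derivation has exactly one normal form. If $t\ggg t_1$ and $t\ggg t_2$, then $t_1$ and $t_2$ have a common reduct, which each of them reaches in at most $\omega$ steps.
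\end{thm}
\PROOF
Normal forms exist by Theorem~\ref{SN}. We prove uniqueness by induction on $\rk(t)$.

Suppose first that $t$ has no principal redex. Then no reduction sequence from $t$ contains a principal step, because the skeleton is unchanged up to the first such step. A normal form of $t$ thus consists of the skeleton of $t$ and normal forms of its side derivations. These are unique by Lemma~\ref{rank}(1) and the induction hypothesis.

Suppose next that $t$ has a principal redex. By Lemma~\ref{rank}(3) and the induction hypothesis, the result of each principal step from $t$ has a unique normal form. By Lemma~\ref{local} and the existence of normal forms, this normal form is the same derivation $t^*$ for all principal steps.

Let $s$ be any normal form of $t$. A reduction sequence from $t$ to $s$ must change the skeleton, so it has a first principal step:
$$
t\ggg t'\gg r'\ggg s.
$$
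Here $t'$ has the skeleton of $t$, and each side derivation of $t$ reduces to the corresponding one of $t'$. Hence the same clause applies to $t$ at the same position, giving $t\gg r$. The derivations $r$ and $r'$ are built from the side derivations of $t$ and $t'$ by the same finite combination of rules and substitutions. By Lemma~\ref{closure}, $r\ggg r'$. Thus $s$ is a normal form of $r$, and $s$ is $t^*$.

For the last assertion, apply Theorem~\ref{SN}(3) to $t_1$ and $t_2$. Both results are normal forms of $t$, so they coincide.
\QED

\begin{thm}[Normalization with the subformula property]\label{SUB}
Let $t$ be a derivation in $\NLU$, and let $\Sigma$ be the set of subformulas of its end-formula and open assumptions. Erasing the marks in the $\gg_a$-normal form of $t$ gives a normal derivation in $\NLU$ whose formulas all belong to $\Sigma\cup\neg\Sigma$, where $\neg\Sigma\equiv\{\neg\sigma\mid\sigma\in\Sigma\}$. If $t$ does not use {\rm (EXM)}, then they all belong to $\Sigma$.
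\end{thm}
\PROOF
Let $s$ be $\gg_a$-normal, with end-formula in $\Sigma$ and open assumptions in $\Sigma\cup\neg\Sigma$. We show by induction on $s$ that all its formulas are in $\Sigma\cup\neg\Sigma$. By (a1) and (a2), neither $\Neg$ nor $\Em$ occurs in $s$. Write $s\equiv hE_1\cdots E_n$.

Let $n=0$. A variable needs no argument. Otherwise, the premises of the last rule are in $\Sigma$. The assumptions it discharges are in $\Sigma$, or in $\neg\Sigma$ in the case of $\mu$. So the induction hypothesis applies.

Let $n>0$. Since $s$ has no redex, $h$ is a variable and none of $E_1,\dots,E_{n-1}$ is permutable. If the formula of $h$ is $\neg\sigma$ with $\sigma\in\Sigma$, then $s$ is $h\Exp(u)$ with $u:\sigma$, and the induction hypothesis applies to $u$. Otherwise the formula of $h$ is in $\Sigma$. Each later major premise is a constituent of the preceding one, so it is in $\Sigma$. The minor premises of $\mathsf{ap}$ and $\mathsf{exp}$ frames, and the assumptions discharged by a $\mathsf{case}$ frame, are constituents of major premises. A $\mathsf{case}$ frame can only be $E_n$, so its branches have the end-formula of $s$. Hence the induction hypothesis applies to all side derivations.

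By Theorem~\ref{SN}(4), the normal form of $t$ is such an $s$. If $t$ does not use (EXM), then none of its reducts contains $\Em$ or $\mu$, and the same induction stays within $\Sigma$.
\QED

\begin{rmk}
By Proposition~\ref{complete} and Theorem~\ref{SUB}, every valid formula of LTL with until has a normal proof that contains only its subformulas and their negations. No clause introduces $\U$ into an until-free derivation, or {\rm (EXM)} or $\mu$ into a derivation that has neither. Hence Theorems~\ref{SN}, \ref{CR}, and \ref{SUB} also hold for $\NLT$ and for the subsystems without excluded middle.

Reduction may delete open assumptions. A deleted assumption $z:\alpha$ can be restored to a normal derivation $s$, without losing normality, by passing to $\Em(y.y\Exp(z),x.s)$ with $x:\alpha$ fresh. For finite sets of assumptions, as in the sequents of {\rm\cite{KN}}, this recovers the existence statement of {\rm\cite[Theorem~4.3]{KN}}.
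\end{rmk}

\section{Concluding remarks}

The reduction relation of \cite{KN} fails to be strongly normalizing and confluent because of two clauses for (EXP). With these clauses removed and the permutations for (EXM) completed, normalization is a convergent process whose result does not depend on the order of the steps. This remains true with until and with the reductions that give the subformula property. The proofs of Theorems~\ref{SN}, \ref{CR}, and \ref{SUB} use only the classification in Definition~\ref{kinds}. They therefore apply to any further connective whose formulas are conjunctive or disjunctive with countably many constituents of smaller degree.

Two questions are not answered here. One is to bound $|t|$ sharply in terms of the height of $t$ and the degrees of its formulas. The other, raised in \cite{KN}, is to match individual reduction steps with steps of cut elimination.

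\begin{thebibliography}{99}

\bibitem{BM2003} S. Baratella and A. Masini (2003): \emph{A proof-theoretic investigation of a logic of positions}. Annals of Pure and Applied Logic 123, pp. 135--162.

\bibitem{BdLKO} S. Berardi, U. de'Liguoro, D. Kimura, and D. Osorio-Valencia (2026): \emph{An infinitary lambda calculus with global trace condition (extended abstract)}. arXiv:2606.23573.

\bibitem{BBGS} A. Bolotov, A. Basukoski, O. Grigoriev, and V. Shangin (2006): \emph{Natural deduction calculus for linear-time temporal logic}. JELIA 2006, LNCS 4160, pp. 56--68.

\bibitem{DN} R. David and K. Nour (2003): \emph{A short proof of the strong normalization of classical natural deduction with disjunction}. Journal of Symbolic Logic 68(4), pp. 1277--1288.

\bibitem{Gandy} R. O. Gandy (1980): \emph{Proofs of strong normalization}. In: To H. B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism, Academic Press, pp. 457--477.

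\bibitem{deGroote} P. de Groote (2001): \emph{Strong normalization of classical natural deduction with disjunction}. TLCA 2001, LNCS 2044, pp. 182--196.

\bibitem{IN} S. Ikeda and K. Nakazawa (2006): \emph{Strong normalization proofs by CPS-translations}. Information Processing Letters 99(4), pp. 163--170.

\bibitem{Kamide2012} N. Kamide (2012): \emph{Strong normalization of a typed lambda calculus for intuitionistic bounded linear-time temporal logic}. Reports on Mathematical Logic 47, pp. 29--61.

\bibitem{KN} N. Kamide and S. Negri (2024): \emph{A unified Gentzen-style framework for until-free LTL}. Non-Classical Logics 2024 (NCL'24), EPTCS. arXiv:2501.00494.

\bibitem{KN2025} N. Kamide and S. Negri (2025): \emph{Unified sequent calculi and natural deduction systems for until-free linear-time temporal logics}. Bulletin of the Section of Logic 54(2), doi:10.18778/0138-0680.2025.09.

\bibitem{Kawai} H. Kawai (1987): \emph{Sequential calculus for a first order infinitary temporal logic}. Zeitschrift f\"ur Mathematische Logik und Grundlagen der Mathematik 33, pp. 423--432.

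\bibitem{KKSV} J. R. Kennaway, J. W. Klop, M. R. Sleep, and F. J. de Vries (1997): \emph{Infinitary lambda calculus}. Theoretical Computer Science 175(1), pp. 93--125.

\bibitem{KdV} J. W. Klop and R. de Vrijer (2005): \emph{Infinitary normalization}. In: We Will Show Them! Essays in Honour of Dov Gabbay, vol. 2, College Publications, pp. 169--192.

\bibitem{Lillibridge} M. Lillibridge (1999): \emph{Unchecked exceptions can be strictly more powerful than call/cc}. Higher-Order and Symbolic Computation 12(1), pp. 75--104.

\bibitem{ML} P. Martin-L\"of (1972): \emph{Infinite terms and a system of natural deduction}. Compositio Mathematica 24(1), pp. 93--103.

\bibitem{MVV} A. Masini, L. Vigan\`o, and M. Volpe (2009): \emph{A history of until}. arXiv:0910.4500.

\bibitem{NT} K. Nakazawa and M. Tatsuta (2008): \emph{Strong normalization of classical natural deduction with disjunctions}. Annals of Pure and Applied Logic 153, pp. 21--37.

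\bibitem{Parigot} M. Parigot (1992): \emph{$\lambda\mu$-calculus: an algorithmic interpretation of classical natural deduction}. LPAR 1992, LNCS 624, pp. 190--201.

\bibitem{Pnueli} A. Pnueli (1977): \emph{The temporal logic of programs}. FOCS 1977, pp. 46--57.

\bibitem{PS} J. van de Pol and H. Schwichtenberg (1995): \emph{Strict functionals for termination proofs}. TLCA 1995, LNCS 902, pp. 350--364.

\bibitem{Prawitz} D. Prawitz (1965): \emph{Natural Deduction: A Proof-Theoretical Study}. Almqvist and Wiksell.

\bibitem{Stalmarck} G. St\aa lmarck (1991): \emph{Normalization theorems for full first order classical natural deduction}. Journal of Symbolic Logic 56(1), pp. 129--149.

\bibitem{SR} T. Streicher and B. Reus (1998): \emph{Classical logic, continuation semantics and abstract machines}. Journal of Functional Programming 8(6), pp. 543--572.

\bibitem{Tait} W. W. Tait (1965): \emph{Infinitely long terms of transfinite type}. In: Formal Systems and Recursive Functions, North-Holland, pp. 176--185.

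\end{thebibliography}

\end{document}
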